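\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}

\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\Ber}{\operatorname{Bernoulli}}
\newcommand{\Ro}{R^{\mathrm{obl}}}
\newcommand{\Ra}{R^{\mathrm{ad}}}
\newcommand{\Ri}{R^{\mathrm{iid}}}
\newcommand{\eps}{\varepsilon}

\title{A Sharp Threshold for Learnability of Adversarial Noisy Bandits\\ with Few Reward Functions}
\author{Claude}
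\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hanneke and Wang showed that a function class is learnable in the adversarial noisy bandit model exactly when its convex hull has positive generalized maximin volume at all scales. Their lower bound may use a new reward function in each of the $T$ rounds. We determine how many distinct functions the adversary needs. Every unlearnable class has regret $\Omega(\min\{T,k^2\})$ against oblivious adversaries that use only $k$ functions, and some unlearnable class has regret $O(k^2)$ even against adaptive ones. The characterization therefore survives a budget of $k(T)$ functions if and only if $k(T)$ is not $o(\sqrt T)$. We also determine the price of a budget above this threshold. At constant accuracy, if $T$ rounds suffice against oblivious adversaries with $k$ functions, then $T\exp(O(1+T^2/k^2))$ rounds suffice for stochastic bandits over the whole convex hull, and the exponent $T^2/k^2$ is optimal. Adaptive adversaries pay no such price: $O(\sqrt{T\log T})$ functions force the full stochastic regret of the convex hull. Thus, at budgets $T^a$ with $1/2<a<1$, the two kinds of adversaries give the same learnable classes but can give exponentially different learning times.
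\end{abstract}

\noindent\textbf{Keywords:} Adversarial Bandits, Learnability, Lower Bounds, Adaptive Data Analysis

\section{Introduction}
\label{intro}

In a multi-armed bandit problem \citep{robbins1952}, a learner repeatedly pulls an arm and sees only the reward of that arm. The stochastic model fixes one mean reward function for the whole game, while the adversarial model \citep{auer2002} permits a different function in every round. Many environments lie in between. A seller, for instance, may face a moderate number of customer types, unknown in advance, who arrive in an arbitrary order. This work asks when such an environment is as hard as a fully adversarial one.

We use the model of \citet{hw2026}. The learner knows an arm space $\Pi$ and a class $\F$ of measurable functions $\Pi\to[0,1]$. In round $t$ the adversary commits to $f_t\in\F$, the learner pulls $\pi_t$, and a reward $r_t\in[0,1]$ with conditional mean $f_t(\pi_t)$ is revealed. Both sides may randomize. An oblivious adversary fixes all the $f_t$ in advance, and an adaptive one may react to earlier rounds. The regret is $\E[\sup_{\pi}\sum_{t\le T}(f_t(\pi)-f_t(\pi_t))]$, and $\F$ is \emph{learnable} if regret $o(T)$ can be guaranteed.

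Write $\Delta_g(\pi)=\sup g-g(\pi)$. The \emph{generalized maximin volume} of a class $\mathcal G$ is
\[
\gamma_{\mathcal G,\alpha}=\sup_{p}\inf_{g\in\mathcal G}\Prob_{\pi\sim p}\bigl(\Delta_g(\pi)\le\alpha\bigr),
\]
where $p$ ranges over distributions on $\Pi$. Stochastic learnability is equivalent to $\gamma_{\F,\alpha}>0$ for all $\alpha\in(0,1)$ \citep{hw2025}; see also the fractional covering number of \citet{chen2024}. For adversarial problems, \citet{foster2022} and \citet{chen2025} bound the regret through the convex hull $\co(\F)$, the set of finite mixtures of $\F$. \citet{hw2026} prove that $\F$ is learnable, against either kind of adversary, if and only if $\gamma_{\co(\F),\alpha}>0$ for all $\alpha\in(0,1)$.

These adversarial lower bounds share one construction. For $g\in\co(\F)$, the adversary draws the $f_t$ independently from a finitely supported distribution with mean $g$ and uses Bernoulli noise. By Jensen's inequality, her regret is at least $\E\sum_t\Delta_g(\pi_t)$. She therefore forces the stochastic regret of the convex hull,
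\[
\Ri(T):=\inf_{A}\sup_{g\in\co(\F)}\E\sum_{t=1}^T\Delta_g(\pi_t),\qquad r_t\sim\Ber(g(\pi_t)),
\]
where $A$ ranges over learners. This adversary may use $T$ different functions. Yet every unlearnable class exhibited by \citet{hw2026} is defeated by just two. This raises the question that we study:
\begin{center}
\emph{How many reward functions does an adversary need to defeat every unlearnable class?}
\end{center}

\begin{definition}[Budget]
An adversary has \emph{budget} $k$ if $f_1,\dots,f_T$ always contains at most $k$ distinct functions. They may appear in any order, and an adaptive adversary may select them during the game. We write $\Ro_k(T)\le\Ra_k(T)$ for the minimax regret against oblivious and adaptive adversaries with budget $k$. The learner knows $k$ and $T$, but not the functions.
\end{definition}

Our main result is a lower bound valid for every unlearnable class, together with a matching example.

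\begin{theorem}[Quadratic lower bound]
\label{main}
\leavevmode
\begin{itemize}
\item[(a)] If $\gamma_{\co(\F),\alpha}=0$, then $\Ro_k(T)\ge\frac{\alpha}{2}\min\bigl\{T,\frac{\alpha^2k^2}{32}\bigr\}$ for all $k$ and $T$.
\item[(b)] There is an unlearnable class with $\Ra_k(T)\le800k^2$ for all $k$ and $T$.
\end{itemize}
\end{theorem}

\begin{corollary}[Sharp threshold]
\label{threshold}
For any sequence of budgets $k(T)$, these three conditions are equivalent:
\begin{itemize}
\item $\limsup_{T\to\infty}k(T)/\sqrt T>0$;
\item for every $\F$, $\Ro_{k(T)}(T)=o(T)$ if and only if $\gamma_{\co(\F),\alpha}>0$ for all $\alpha\in(0,1)$;
\item for every $\F$, $\Ra_{k(T)}(T)=o(T)$ if and only if $\gamma_{\co(\F),\alpha}>0$ for all $\alpha\in(0,1)$.
\end{itemize}
\end{corollary}

Above the threshold, a budget does not change which classes are learnable, but it may make learning much faster. The next theorem determines the largest possible speedup against oblivious adversaries, up to a polynomial.

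\begin{theorem}[Oblivious adversaries]
\label{price}
Let $\eps\in(0,\frac12)$.
\begin{itemize}
\item[(a)] If $\Ro_k(T)<\eps T$ and $k\ge\sqrt T/\eps$, then $\Ri(N)\le9\eps N$ for all $N\ge C\eps^{-3}T\exp(20T^2/k^2)$, where $C$ is an absolute constant.
\item[(b)] There is $c=c(\eps)>0$ such that, whenever $k/c\le T\le k^2$, some finite class on finitely many arms has $\Ro_k(T)<\eps T$ and $\Ri(N)\ge N/2$ for all $N\le\exp(cT^2/k^2)$.
\end{itemize}
\end{theorem}

Against adaptive adversaries the speedup disappears just above the threshold.

\begin{theorem}[Adaptive adversaries]
\label{adaptive}
For every $\F$, $k$ and $T$,
\[
\Ra_k(T)\ge\Ri(T)-6T\exp\Bigl(-\frac{k^2}{10^5\,T}\Bigr).
\]
\end{theorem}

The strategy is to replace a hard mixture by the average of $k$ draws from it. The two need not be uniformly close on an infinite arm space, and a union bound over the $2^T$ reward histories would require $k$ of order $T$. We instead regard the learner as an analyst who reuses a sample of size $k$, as in adaptive data analysis \citep{dwork2015}. The key tool is the theorem of \citet{blanc2023} that $T$ one-bit subsampling queries reveal only $O(T/k)$ nats about the sample. We combine it with the information-theoretic generalization method of \citet{russo2016} and \citet{xu2017}. The exponent $2$ is familiar from fingerprinting codes \citep{tardos2003,steinke2015}, and the learner in Theorem~\ref{main}(b) adapts the score-and-threshold rule of dynamic traitor tracing \citep{laarhoven2013}. The learner in Theorem~\ref{price}(b) overfits on purpose by correlating random queries with their answers, an attack known from \citet{dwork2015} and \citet{blum2015}. It then uses the overfitted query as a channel through which to read the identity of the best arm.

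Section~\ref{examples} gives examples, including a strict hierarchy of budgets below $\sqrt T$. Section~\ref{sec:threshold} proves the threshold. Sections~\ref{sec:oblivious} and~\ref{sec:adaptive} prove Theorems~\ref{price} and~\ref{adaptive}, and Section~\ref{conclusion} lists open problems. Logarithms are natural and $\kl$ is the binary relative entropy. We view a learner as a deterministic rule applied to a random seed and the past rewards.

\section{Examples}
\label{examples}

The examples below show how differently unlearnable classes can respond to a budget.

\begin{example}[Two functions suffice; \citealp{hw2026}]
\label{ex:two}
Let $\F$ consist of the indicators of subsets of $[0,1]$ with measure $\frac12$. Two such functions can average to $1$ at one hidden arm and to $\frac12$ everywhere else. Budget $2$ thus forces linear regret.
\end{example}

\begin{example}[Periodic sets]
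\label{ex:periodic}
The arms are the periodic subsets of $\{0,1,2,\dots\}$ with density at most $\frac34$. The functions are $f_z(\pi)=\mathbf 1\{z\in\pi\}$ for integers $z\ge0$. The mixture $g_n=\frac1n\sum_{z<n}f_z$ has supremum $1$, attained by a set with a long period. For each fixed arm, however, $g_n(\pi)$ converges to the density of $\pi$. By dominated convergence, $p(\Delta_{g_n}\le\alpha)\to0$ for every $p$ and every $\alpha<\frac14$. So $\gamma_{\co(\F),\alpha}=0$ and the class is unlearnable. Section~\ref{sec:threshold} shows that its regret with budget $k$ is $\Theta(\min\{T,k^2\})$.
\end{example}

\begin{example}[Every exponent below one half]
\label{ex:hierarchy}
Fix $\kappa\in(0,\frac12)$ and let $m_j=\lceil16j^{1/\kappa}\rceil$. An arm of \emph{level} $j\ge1$ is a pair $(j,U)$ with $U\subseteq[m_j]$ and $|U|\le j$. For $z\in\prod_j[m_j]$, let $f_z(j,U)=\mathbf 1\{z_j\in U\}$. Take $k=\lceil T^a\rceil$. We claim that $\Ra_k(T)=o(T)$ if $0<a<\kappa$, and that $\Ro_k(T)=\Omega(T)$ if $a>\kappa$.

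Suppose $a<\kappa$. Fix $\eps\in(0,1)$ and put $m=m_k$ and $\tau=\eps^2T/m=T^{\Omega(1)}$. The learner stays at level $k$, so in each round the adversary effectively uses one element of $[m]$. With probability $\eps$ the learner pulls a uniformly random $k$-set and, if the reward is $1$, gives each of its elements a point. Otherwise it pulls the set of elements with at least $\tau$ points, truncated to size $k$. The element in use gains a point with conditional probability $\eps k/m$. Any other element does so with probability at most $\eps k^2/m^2$, which is at most $\tau/(2T)$ for large $T$. By the multiplicative Chernoff bound for adapted indicators and a union bound, two statements hold with probability $1-o(1)$. No unused element reaches $\tau$ points, and every element used $\lceil2\eps T/k\rceil$ times has reached $\tau$ points by then. The regret is therefore at most $3\eps T+o(T)$.

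Suppose $a>\kappa$, and put $j=\lceil T^\kappa\rceil$. Draw $z^1,\dots,z^k$ with independent uniform coordinates, and play a uniformly random one in each round. Some arm of level $k$ earns $T$. There are $e^{o(k)}$ arms of level at most $j$, and each covers a given $z^i$ with probability at most $\frac1{16}$. By Hoeffding's inequality, with probability $1-o(1)$ none covers more than $k/4$ of the $z^i$. These arms thus earn the learner at most $T/4+o(T)$ in expectation. An arm above level $j$ covers $z^i$ with probability at most $j/(16T)$. Fix all randomness except the coordinates of $z^i$ above $j$, and let $n_i$ be the number of rounds that use $z^i$. The learner's arms are determined until $z^i$ first pays at a level above $j$, so this happens with probability at most $n_ij/(16T)$. The higher levels thus earn at most $\frac{j}{16T}\sum_i\E n_i^2\le\frac{j}{16}(1+T/k)=o(T)$.
\end{example}

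Call $\sup\{a>0:\Ro_{\lceil T^a\rceil}(T)=o(T)\}$ the \emph{critical exponent} of $\F$, with $\sup\emptyset=0$. By these examples and Theorem~\ref{main}, the critical exponents of unlearnable classes are exactly the numbers in $[0,\frac12]$.

\section{Learnability against adversaries with a budget}
\label{sec:threshold}

We start with the learner for Example~\ref{ex:periodic}. Since the means are binary, so are the rewards. We call a round with reward $0$ a \emph{miss}. The learner splits the integers into $8k$ cells and tries to trace the cells that cause its misses.

\begin{algo}[Learner for periodic sets]
\label{alg:trace}
Let $m=8k$, $L=400k^2$ and $\tau=160k$. The \emph{cells} are the residue classes modulo $m$. A phase begins with scores $s=0\in\mathbb Z^m$ and no flagged cell. In each round:
\begin{enumerate}
\item Draw $\sigma\in\{-1,1\}^m$ uniformly subject to $\sum_j\sigma_j=0$. Pull the union of the flagged cells and the cells with $\sigma_j=-1$.
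\item After a miss, set $s\leftarrow s+\sigma$. Flag every cell with $s_j\ge\tau$ for the rest of the phase.
\item If the phase has $L$ misses or more than $m/4$ flagged cells, begin a new phase.
\end{enumerate}
\end{algo}

\begin{proof}[Proof of Theorem~\ref{main}(b)]
Every set pulled has density at most $\frac14+\frac12$, so it is an arm. The regret is at most the expected number of misses. We show that each phase, conditionally on the earlier ones, is the last with probability at least $\frac12$. The expected number of misses is then at most $2L=800k^2$.

Let $c_t$ be the cell of the integer chosen by the adversary in round $t$. A miss occurs exactly when $c_t$ is unflagged and $\sigma_{c_t}=1$. Given the past, the cell $c_t$ and a miss, the mean of $\sigma_j$ is $1$ for $j=c_t$ and $-1/(m-1)$ otherwise. Suppose the phase has had $n$ misses so far, $n_j$ of them with $c_t=j$. Then
\begin{equation}
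\label{eq:score}
s_j=n_j-\frac{n-n_j}{m-1}+M_j,
\end{equation}
where $M_j$ is a martingale. Each miss contributes conditional variance at most $1$, so $\E M_j^2\le L$ throughout the phase. Let $M_j^*$ be the maximum of $|M_j|$ over the phase. Doob's inequality gives $\E(M_j^*)^2\le4L$. Hence, with probability at least $\frac12$,
\begin{equation}
\label{eq:doob}
\sum_{j}(M_j^*)^2\le8mL.
\end{equation}

Assume \eqref{eq:doob}. A cell has score at most $\tau-1$ just before it causes a miss, so \eqref{eq:score} gives $n_j\le\tau+L/(m-1)+M_j^*$. At most $k$ cells have $n_j>0$. By Cauchy--Schwarz,
\[
n\le k\tau+\frac{kL}{m-1}+\sqrt{8kmL}\le(160+58+160)k^2<L.
\]
A flagged cell with $n_j=0$ has $M_j^*\ge\tau$. So at most $k+8mL/\tau^2=m/4$ cells are flagged. Neither condition in Step 3 is ever met.
\end{proof}

The lower bound rests on the next lemma. It says that a learner needs about $k^2$ rounds to profit from the difference between a mixture and $k$ draws from it.

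\begin{lemma}
\label{lem:sparse}
Let $g$ be the mean of a finitely supported distribution $\mu$ on $\F$. Let $S\sim\mu^k$, and let $\hat g$ be the average of the functions in $S$. For any learner that receives rewards $r_t\sim\Ber(\hat g(\pi_t))$, and every $t$,
\begin{align}
\E\Delta_g(\pi_t)&\le\E\Delta_{\hat g}(\pi_t)+\frac{\sqrt{2(t-1)}}{k},\label{eq:gap}\\
\E\kl\bigl(\hat g(\pi_t)\,\|\,g(\pi_t)\bigr)&\le\frac{8(t-1)}{k^2}+\frac{2\log3}{k}.\label{eq:kl}
\end{align}
\end{lemma}

\begin{proof}
Given the seed, each reward is a random bit computed from a uniformly random entry of $S$. Lemma~\ref{lem:blanc} therefore gives $I:=I(S;\pi_t)\le4(t-1)/k$. Comparing the law of $(S,\pi_t)$ with the product of its marginals, the Donsker--Varadhan inequality yields
\begin{equation}
\label{eq:dv}
\E\phi(S,\pi_t)\le I+\log\sup_\pi\E e^{\phi(S,\pi)}
\end{equation}
for every measurable $\phi$ bounded below.

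For a fixed arm, Hoeffding's lemma gives $\E e^{\lambda(\hat g(\pi)-g(\pi))}\le e^{\lambda^2/(8k)}$. Applying \eqref{eq:dv} and optimizing over $\lambda>0$, we get $\E[\hat g(\pi_t)-g(\pi_t)]\le\sqrt{I/(2k)}$. Since $\E\sup\hat g\ge\sup g$, this proves \eqref{eq:gap}.

For a fixed arm, the Chernoff--Hoeffding bound gives $\Prob(\kl(\hat g(\pi)\|g(\pi))\ge x)\le2e^{-kx}$. So $\phi=\frac k2\kl(\hat g(\pi)\|g(\pi))$ satisfies $\E e^\phi\le1+\int_0^\infty2e^{-x}dx=3$. Now \eqref{eq:dv} proves \eqref{eq:kl}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(a)]
Fix a learner and let $n=\min\{T,\lceil\alpha^2k^2/32\rceil\}$. Let $\hat\pi$ be a uniformly random one of its first $n$ arms. As in \citet{hw2025,hw2026}, let $p$ be the law of $\hat\pi$ when the rewards are fair coins. Given the seed, fair coins produce each reward string of length $n$ with probability $2^{-n}$. Under any other source of binary rewards, the law of $\hat\pi$ is therefore at most $2^np$.

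Since $\gamma_{\co(\F),\alpha}=0$, some $g\in\co(\F)$ has $p(\Delta_g\le\alpha)\le2^{-n}/4$. Draw $S$ as in Lemma~\ref{lem:sparse}, and let the adversary play a uniformly random entry of $S$ in each round, with Bernoulli noise. She is oblivious and has budget $k$. Against her, $\Prob(\Delta_g(\hat\pi)\le\alpha)\le\frac14$, so $\E\Delta_g(\hat\pi)\ge3\alpha/4$. For $t\le n$, the last term of \eqref{eq:gap} is at most $\alpha/4$. As $\Delta_{\hat g}\ge0$, the regret is at least
\[
\sum_{t=1}^T\E\Delta_{\hat g}(\pi_t)\ge n\,\E\Delta_{\hat g}(\hat\pi)\ge\frac{\alpha n}{2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{threshold}]
By the theorem of \citet{hw2026}, positive volume at all scales gives sublinear regret for every budget. If the $\limsup$ is positive and the volume vanishes at some scale, Theorem~\ref{main}(a) gives linear regret along a subsequence of horizons. If $k(T)=o(\sqrt T)$, the class in Theorem~\ref{main}(b) violates both the second and the third condition.
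\end{proof}

\section{Learning time against oblivious adversaries}
\label{sec:oblivious}

Consider a learner designed for budget $k$ and run it on an arbitrary mixture. We show that it still finds a good arm with probability $\exp(-O(1+T^2/k^2))$, so it suffices to repeat it often enough.

\begin{proof}[Proof of Theorem~\ref{price}(a)]
Let $A$ have regret at most $\eps T$ against oblivious adversaries with budget $k$. Let $\hat\pi$ be a uniformly random one of its $T$ arms, and put $b=T/k$. Fix $g\in\co(\F)$. Let $P$ be the law of the experiment in Lemma~\ref{lem:sparse}. Let $Q$ be the law of the same experiment when $S$ is drawn but the rewards are $\Ber(g(\pi_t))$.

By \eqref{eq:gap}, $\E_P\Delta_g(\hat\pi)\le\eps+\sqrt{2T}/k\le3\eps$. So the event $G=\{\Delta_g(\hat\pi)\le6\eps\}$ has $P(G)\ge\frac12$. The chain rule and \eqref{eq:kl} give
\[
\KL(P\|Q)\le4b^2+2b\log3\le5b^2+2.
\]
Data processing gives $\KL(P\|Q)\ge\frac12\log(1/Q(G))-\log2$. Hence $Q(G)\ge q:=e^{-10b^2-6}$.

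The new learner runs $A$ independently $M=\lceil q^{-1}\log(1/\eps)\rceil$ times and keeps one arm $\hat\pi$ from each run. It then runs Exp3-IX on these $M$ arms. With probability at least $1-\eps$, one of them has gap at most $6\eps$. By Lemma~\ref{lem:exp3}, the regret at horizon $N$ is at most
\[
MT+7\eps N+O\bigl(\sqrt{MN\log M}\bigr).
\]
Since $M^2=O(\eps^{-1}e^{20b^2})$, this is at most $9\eps N$ in the stated range.
\end{proof}

We now construct the matching example. Set
\[
\rho=\frac\eps8,\qquad\eta=\frac{\rho^2}{2},\qquad m=T^2,\qquad|\Theta|=\bigl\lceil4e^{cT^2/k^2}\bigr\rceil,\qquad\Lambda=\sqrt{2T\log(2|\Theta|/\rho)}.
\]
There is one function $f_{\theta,z}$ for each $(\theta,z)\in\Theta\times[m]$, and there are two kinds of arms. A \emph{guess} is an element $\theta'\in\Theta$. A \emph{test} is a map $v:\Theta\times[m]\to[-1,1]$ such that $\sum_zv(\theta,z)$ does not depend on $\theta$. We include only the finitely many tests that Algorithm~\ref{alg:read} can pull. The means are
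\[
f_{\theta,z}(\theta')=\mathbf 1\{\theta'=\theta\},\qquad f_{\theta,z}(v)=\frac\rho2\bigl(1+v(\theta,z)\bigr).
\]
If $z$ is uniform, tests say nothing about $\theta$. If $z$ takes only $k$ values, the learner can find a centered function of $z$ with bias of order $\sqrt T/k$ on those values. Multiplying it by a hash of $\theta$ then reveals about $T/k^2$ nats of $\theta$ per round.

\begin{algo}[Learner for guesses and tests]
\label{alg:read}
Let $\psi(x)$ be $x/(4\sqrt T)$ clipped to $[-1,1]$. Start with $s=0\in\mathbb Z^m$, $W=0\in\mathbb Z^\Theta$ and an empty list of guesses. Run Exp3-IX on the first $\lceil\sqrt T\rceil$ positions of the list, where an empty position stands for a fixed guess. In round $t$:
\begin{enumerate}
\item Draw $\sigma\in\{-1,1\}^m$ and $h\in\{-1,1\}^\Theta$ uniformly. Let $u_t(z)=\psi(s(z))$ and $\bar u_t=\frac1m\sum_zu_t(z)$.
\item With probability $\rho$, pull the \emph{probe} $v(\theta,z)=\sigma(z)$. With probability $\rho$, pull the \emph{reader} $v(\theta,z)=h(\theta)(u_t(z)-\bar u_t)/2$. Otherwise pull the guess proposed by Exp3-IX. Exp3-IX receives $r_t$ in the last case and $0$ in the other two.
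\item Draw a sign $y$ with mean $r_t-\rho/2$ after a probe and mean $0$ otherwise. Draw a sign $y'$ with mean $r_t-\rho/2$ after a reader and mean $0$ otherwise.
\item Set $s\leftarrow s+y\sigma$ and $W\leftarrow W+y'h$. Append to the list every new $\theta$ with $W(\theta)\ge2\Lambda$.
\end{enumerate}
\end{algo}

\begin{proof}[Proof of Theorem~\ref{price}(b)]
First consider the mixtures $g_\theta=\frac1m\sum_zf_{\theta,z}$. The guess $\theta$ has mean $1$ and the other guesses have mean $0$. Each test has a mean of at most $\rho$ that does not depend on $\theta$. Until the learner pulls $\theta$, its run can thus be coupled with a run that is independent of $\theta$. For uniform $\theta$, it pulls $\theta$ within $N$ rounds with probability at most $N/|\Theta|\le\frac14$. Hence $\Ri(N)\ge\frac34(1-\rho)N\ge N/2$.

Now fix a sequence $(\theta_t,z_t)_{t\le T}$ with at most $k$ distinct values. Let $\theta^*$ be the most frequent first coordinate, occurring $n^*$ times, and let $n=\lceil\rho T\rceil$. If $n^*<n$, no arm earns more than $\rho T$ and we are done. Assume $n^*\ge n$, so that the best arm earns $n^*$. We will show that $\theta^*$ is likely to be listed by its $n$-th occurrence. Throughout, $c$ is sufficiently small in terms of $\rho$.

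\emph{The two scores.} Given the past, $\sigma$ and $h$, the sign $y$ has mean $\eta\sigma(z_t)$. So, given the past, $y\sigma$ equals $\xi\in\{-1,1\}^m$ with probability $2^{-m}(1+\eta\xi(z_t))$. Because $z_t$ is fixed in advance, the increments of $s$ are independent across both rounds and coordinates. The increment of $s(z)$ in round $t$ is a sign with mean $\eta\mathbf 1\{z=z_t\}$.

Similarly, $y'$ has mean $\eta h(\theta_t)(u_t(z_t)-\bar u_t)/2$. After round $t$, the score $W(\theta)$ therefore differs by a martingale from
\[
D_t(\theta)=\frac\eta2\sum_{t'\le t:\ \theta_{t'}=\theta}\bigl(u_{t'}(z_{t'})-\bar u_{t'}\bigr).
\]
Each martingale increment lies in a predictable interval of length $2$. By the maximal Azuma--Hoeffding inequality and a union bound, with probability at least $1-\rho$,
\begin{equation}
\label{eq:azuma}
|W(\theta)-D_t(\theta)|\le\Lambda\quad\text{for every $\theta$, after every round $t$.}
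\end{equation}
On this event each listed $\theta$ has occurred at least $\Lambda\ge\sqrt T$ times, so the list has length at most $\sqrt T$.

\emph{The bias of the reader.} Among the first $n$ rounds with $\theta_t=\theta^*$, let $n_z$ count those with $z_t=z$, and let $X_z$ be the sum of $u_t(z)$ over them. The $X_z$ are independent. Put $B=\sqrt T/\eta$ and $a_z=\min\{n_z,B\}$. In the $(i+1)$-th round counted by $X_z$, the score $s(z)$ contains at least $i$ biased signs. By Lemma~\ref{lem:clip}, the concavity of $\min\{\cdot,B\}$ and the triangle inequality for standard deviations,
\begin{align*}
\E X_z&\ge\frac{3}{16B}\sum_{i<n_z}\min\{i,B\}\ge\frac{3(n_z-1)a_z}{32B},\\
\sqrt{\Var X_z}&\le\min\Bigl\{n_z,\ 8B+1+\sum_{i\ge8B}2e^{-i/(2B)}\Bigr\}\le10a_z.
\end{align*}
Let $X=\sum_zX_z$ and $V=\sum_zn_za_z$. At most $k$ of the $n_z$ are nonzero, so those with $n_z\ge n/(2k)$ sum to at least $n/2$. Also $n/(2k)\le\sqrt T\le B$, because $T\le k^2$. Thus $V\ge n^2/(4k)$, which is at least $2n$ because $T\ge k/c$. It follows that $\E X\ge3V/(64B)$ and $\Var X\le100V$. By Chebyshev's inequality,
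\begin{equation}
\label{eq:signal}
X\ge\frac{3V}{128B}\ge\frac{3\eta\rho^2}{512}\cdot\frac{T^{3/2}}{k}
\end{equation}
except with probability $O(B^2/V)=O_\rho(k/T)$, which is at most $\rho$.

For the coordinates $z$ that never occur, the $u_t(z)$ are independent and centered. So $\E|\bar u_t|\le k/m+m^{-1/2}\le2/T$, and with probability at least $1-\rho$,
\begin{equation}
\label{eq:center}
\sum_{t\le T}|\bar u_t|\le2/\rho.
\end{equation}

\emph{The regret.} Since $T/k\ge1/c$, we have $\Lambda=O_\rho(\sqrt c\,T^{3/2}/k)$. For small $c$, \eqref{eq:signal} and \eqref{eq:center} give $D_t(\theta^*)\ge3\Lambda$ at the $n$-th occurrence of $\theta^*$. By \eqref{eq:azuma}, $\theta^*$ is then listed in one of the first $\lceil\sqrt T\rceil$ positions. So with probability at least $1-3\rho$, some position earns at least $n^*-n$. The mean feedback of a position is $1-2\rho$ times the mean of its guess. By Lemma~\ref{lem:exp3}, the learner's expected reward is at least
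\[
(1-2\rho)(1-3\rho)(n^*-n)-O\bigl(T^{3/4}\sqrt{\log T}\bigr).
\]
The regret is at most $6\rho T+O(T^{3/4}\sqrt{\log T})$, which is less than $\eps T$ because $T\ge1/c$.
\end{proof}

\section{Learning time against adaptive adversaries}
\label{sec:adaptive}

Algorithm~\ref{alg:read} gradually learns which functions are in use. An adaptive adversary can cancel this advantage. She tracks the posterior law of her own functions given a record that includes everything the learner has seen, and corrects it by rejection sampling. The aim resembles that of the insider in \citet{kyle1985}, whose trades look like noise to the market. Rejection sampling fails where the posterior has become too thin, and there she brings in new functions. We charge each new function to the information that has leaked.

\begin{lemma}
\label{lem:recycle}
Let $\mu$ be a finitely supported distribution on $\F$, and let $J\le T$ be a positive integer. There is an adaptive adversary with Bernoulli noise such that, against every learner:
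\begin{itemize}
\item given the learner's seed and $r_1,\dots,r_{t-1}$, the function $f_t$ has law exactly $\mu$;
\item with probability at least $1-2e^{-J/8}$, at most $88\sqrt{JT}$ distinct functions are played in $T$ rounds.
\end{itemize}
\end{lemma}

The adversary repeats the following phase, with $K=\lceil\sqrt{800T/J}\rceil$ and $n=\lfloor K^2/50\rfloor+1$. All distributions in it live on the support of $\mu$. For the analysis we let the game run forever, with the learner pulling a fixed arm after round $T$.

\begin{algo}[One phase of the adversary]
\label{alg:recycle}
Fill $K$ slots with independent draws from $\mu$. Set $\nu_1=\mu$ and start an empty \emph{record}. For $i=1,\dots,n$:
\begin{enumerate}
\item \emph{Attempt.} Pick a uniformly random slot and accept its content $f$ with probability $\mu(f)/(2\nu_i(f))$. If $f$ is accepted, play it in the next round and let $O_i\in\{0,1\}$ be the reward. Otherwise no round is played and $O_i=\bot$.
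\item \emph{Record.} The phase stops if $i=n$ or if it has made at least $K$ replacements. Append to the record an entry $Y_i$ containing $O_i$, the arm pulled (if any), and whether the phase stops.
\item \emph{Repair.} Let $\lambda_i$ be the conditional law of a slot's content given the record. Put
\[
d=(\mu/2-\lambda_i)_+,\qquad w=(\lambda_i-\mu)_+,\qquad\delta_i=\|d\|_1.
\]
If $\delta_i=0$, set $\nu_{i+1}=\lambda_i$. Otherwise, independently for each slot, replace its content $f$ with probability $\delta_iw(f)/(\|w\|_1\lambda_i(f))$ by a draw from $d/\delta_i$, and set $\nu_{i+1}=\lambda_i+d-\delta_iw/\|w\|_1$.
\end{enumerate}
\end{algo}

\begin{proof}[Proof of Lemma~\ref{lem:recycle}]
\emph{The adversary is well defined.} The record does not name any slot, so all slots have the same conditional law. The arms depend on the slots only through earlier rewards. Hence $\lambda_i$ is given by Bayes' rule with the recorded arms held fixed, and it is unchanged by further conditioning on the learner's seed and the earlier phases. We condition on both from now on, so the arms are functions of the outcomes $O_i$.

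We have $\|w\|_1=\|(\mu-\lambda_i)_+\|_1\ge\delta_i$ and $w\le\lambda_i$, so the replacement probabilities are at most $1$. Given the record, a slot is replaced with probability $\delta_i$, and its law after the repair is $\nu_{i+1}$. This law equals $\mu/2$ where mass was added and is at least $\mu$ where mass was removed. In particular $\nu_{i+1}\ge\mu/2$ everywhere, so the acceptance probabilities are at most $1$. Moreover,
\begin{equation}
\label{eq:repair}
\KL(\lambda_i\|\mu)-\KL(\nu_{i+1}\|\mu)=\KL(\lambda_i\|\nu_{i+1})+\sum_f(\lambda_i-\nu_{i+1})(f)\log\frac{\nu_{i+1}(f)}{\mu(f)}\ge\delta_i\log2.
\end{equation}

\emph{The law of $f_t$.} Given the record, an attempt accepts $f$ with probability $\mu(f)/2$. The acceptances are therefore independent fair coins, and each accepted function has conditional law $\mu$. Our conditioning includes the seed and all past rewards, so the first claim follows.

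\emph{The information in a record.} Let $\zeta_j$ consist of the initial content of slot $j$ and all the coins used to repair that slot. The $\zeta_j$ are i.i.d., and the content of slot $j$ is a function of $\zeta_j$ and the record. Consider a variant of the phase that never stops early. It uses the acceptance and repair rules that belong to the record with the same outcomes and no stop. If that record is impossible, it accepts always and repairs nothing. The outcomes of this variant are three-valued subsampling queries to $\zeta=(\zeta_1,\dots,\zeta_K)$.

Run with the same coins, the true phase agrees with the variant until it stops. Let $Y=(Y_1,\dots,Y_{n-1})$, padded with blanks after a stop. Then $Y$ is determined by the first $n-1$ outcomes of the variant and by the stopping time, which takes at most $n$ values. By the independence and symmetry of the $\zeta_j$, and by Lemma~\ref{lem:blanc},
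\begin{equation}
\label{eq:leak}
K\,I(\zeta_1;Y)\le I(\zeta;Y)\le\frac{8(n-1)}{K}+\log n.
\end{equation}

\emph{The number of replacements.} From the stopping attempt on, freeze the slots, keep the definition of $\lambda_i$, and set $\nu_{i+1}=\lambda_i$ and $\delta_i=0$. Let $Z_i$ be the content of slot $1$ at attempt $i$. Then
\[
\E\bigl[\KL(\lambda_i\|\mu)-\KL(\nu_i\|\mu)\bigr]=I(Z_i;Y_i\mid Y_{<i})\le I(\zeta_1;Y_i\mid Y_{<i}).
\]
Sum over $i<n$, and use \eqref{eq:repair}, $\nu_1=\mu$ and $\KL(\nu_n\|\mu)\ge0$. This gives $(\log2)\,\E\sum_{i<n}\delta_i\le I(\zeta_1;Y)$. By \eqref{eq:leak}, the expected number of replacements in the phase is
\[
K\,\E\sum_{i<n}\delta_i\le\frac{8K}{50\log2}+\log_2n\le\frac K2,
\]
where we used $1+K^2/50\le2^{K/4}$. By Markov's inequality, the phase makes all $n$ attempts with probability at least $\frac12$.

\emph{The number of functions.} By Hoeffding's inequality, at least $J/4$ of the first $J$ phases make all their attempts, except with probability $e^{-J/8}$. They then contain at least $JK^2/200\ge4T$ attempts. The first $4T$ attempts produce at least $T$ rounds, except with probability $e^{-T/2}\le e^{-J/8}$. A phase makes fewer than $K$ replacements before its last repair, so it uses at most $3K$ functions. The total is at most $3KJ\le3\sqrt{800JT}+3J\le88\sqrt{JT}$.
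\end{proof}

\begin{proof}[Proof of Theorem~\ref{adaptive}]
If $k\ge T$, the budget is no restriction. Otherwise let $J=\lfloor k^2/(88^2T)\rfloor\le T$. If $J=0$, the claimed bound is negative, while $\Ra_k(T)\ge0$. So assume $J\ge1$.

Fix a learner and $g\in\co(\F)$, and apply Lemma~\ref{lem:recycle} to a distribution with mean $g$. The arms and rewards then have the same law as in the stochastic problem $g$. Also $\E f_t(\pi)=g(\pi)$ for every fixed $\pi$, and $\E f_t(\pi_t)=\E g(\pi_t)$. The regret is therefore at least $\E\sum_t\Delta_g(\pi_t)$, computed in the stochastic problem.

To enforce the budget, let the adversary repeat $f_1$ from the moment she would play a $(k+1)$-th function. This changes the game with probability at most $2e^{-J/8}\le3\exp(-k^2/(10^5T))$, and it changes the realized regret by at most $2T$. Take the supremum over $g$ and the infimum over learners.
\end{proof}

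Together, Theorems~\ref{price}(b) and~\ref{adaptive} limit how far the equivalence of the two adversaries can be made quantitative.

\begin{corollary}[Exponential separation]
Fix $a\in(\frac12,1)$ and $\eps\in(0,\frac12)$, and let $k(N)=\lceil N^a\rceil$. With these budgets, oblivious and adaptive adversaries give the same learnable classes. However, there is $c'>0$ such that for every large $T$ some finite class satisfies
\[
\Ro_{k(T)}(T)<\eps T\qquad\text{and}\qquad\Ra_{k(N)}(N)\ge\frac N3\quad\text{for all }T\le N\le\exp(c'T^{2-2a}).
\]
\end{corollary}

\begin{proof}
The first claim is Corollary~\ref{threshold}. For the second, take the class of Theorem~\ref{price}(b) with $k=k(T)$, and let $c'=c/4$. For large $N$, the error term in Theorem~\ref{adaptive} is at most $N/6$.
\end{proof}

\section{Conclusion and Open Problems}
\label{conclusion}

The necessity half of the characterization of \citet{hw2026} holds against adversaries with of order $\sqrt T$ reward functions, and it fails for every budget $o(\sqrt T)$. Above this threshold, limiting an oblivious adversary to $k$ functions can replace a learning time of $\exp(\Theta(T^2/k^2))$ by $T$, whereas an adaptive adversary with $O(\sqrt{T\log T})$ functions can imitate any mixture.

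Two questions remain open.
\begin{itemize}
\item Theorems~\ref{price}(a) and~\ref{adaptive} concern the stochastic regret of the convex hull. What budget does an adaptive adversary need in order to force the unrestricted adversarial regret, up to a constant factor, for every class?
\item Below the threshold, different exponents give different learnable classes (Example~\ref{ex:hierarchy}). Is there a simple complexity measure that characterizes learnability with budget $T^a$ for a given $a<\frac12$?
\end{itemize}

\appendix

\section{Auxiliary Lemmas}

\begin{lemma}[\citealp{blanc2023}, Theorem 2 of the full version, for subsamples of size one]
\label{lem:blanc}
Let $\zeta=(\zeta_1,\dots,\zeta_K)$ have i.i.d.\ entries. In each step $i=1,\dots,n$, a map $\phi_i$ with at most $d$ values is chosen as a function of $O_1,\dots,O_{i-1}$. A fresh uniform index $j\in[K]$ is then drawn, and only $O_i=\phi_i(\zeta_j)$ is revealed. Then
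\[
I(\zeta;O_1,\dots,O_n)\le\frac{4n(d-1)}{K}.
\]
\end{lemma}

The bound also holds for randomized maps. Their coins are independent of $\zeta$, so conditioning on them can only increase the mutual information, and it makes the maps deterministic.

\begin{lemma}[Exp3-IX; \citealp{neu2015}; see Appendix B of \citealp{hw2026} for noisy rewards]
\label{lem:exp3}
Suppose that mean vectors in $[0,1]^M$, with $M\ge2$, are chosen adaptively for $T$ rounds, and that each reward lies in $[0,1]$ and has the conditional mean of the arm pulled. The expected regret of Exp3-IX with respect to the best arm in hindsight is $O(\sqrt{MT\log M})$.
\end{lemma}

\begin{lemma}[Clipped random walk]
\label{lem:clip}
Let $\eta\in(0,1)$ and $B=\sqrt T/\eta$, and let $\psi$ be as in Algorithm~\ref{alg:read}. Let $s$ be a sum of at most $T$ independent signs, each with mean $0$ or $\eta$, at least $i$ of which have mean $\eta$. Then
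\[
\E\psi(s)\ge\frac{3\min\{i,B\}}{16B}.
\]
If $i\ge8B$, then also $\Var\psi(s)\le4e^{-i/B}$.
\end{lemma}

\begin{proof}
If all the signs are fair, then $\E\psi(s)=0$ because $\psi$ is odd. Introduce the biases one at a time. Each step increases $\E\psi(s)$ by $\frac\eta2\E[\psi(s'+1)-\psi(s'-1)]\ge0$, where $s'$ is the sum of the other signs. In each of the first $\lceil B\rceil$ steps we have $0\le\E s'\le\sqrt T$ and $\Var s'\le T$. By Chebyshev's inequality, $|s'|\le3\sqrt T$ with probability at least $\frac34$. In that case $\psi(s'+1)-\psi(s'-1)=1/(2\sqrt T)$. So each such step gains at least $3/(16B)$.

If $i\ge8B$, then $\E s-4\sqrt T\ge\eta i/2$. Hoeffding's inequality gives $\Prob(\psi(s)\ne1)\le e^{-i^2/(8B^2)}\le e^{-i/B}$. Hence $\Var\psi(s)\le\E(1-\psi(s))^2\le4e^{-i/B}$.
\end{proof}

\end{document}
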